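# String Extension Learning from Noisy Text: A Characterization for Product-Closed Classes of Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A String Extension Learner conjectures the supremum of its data in a lattice of grammars, so one wrong word can ruin it. We ask which lattices permit efficient learning when wrong words keep arriving, at a lower rate than the evidence against each smaller grammar.

We answer this for every class of finite lattices that is closed under direct products and contains the two-element lattice. Polynomially many black-box operations (suprema and equality tests) suffice if and only if the *noise-free* learner converges after logarithmically many random examples, both measured in the height of the lattice. In that case, restarting the ordinary learner tolerates every noise rate below the information-theoretic threshold. If noisy linear equations over large fields are exponentially hard, the characterization extends to arbitrary polynomial-time algorithms, with description size in place of height.

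The criterion is met under either semidistributive law and in every finitely generated variety. A modular variety meets it exactly when its finite projective geometries have bounded dimension.

## 1 Introduction

In Gold's model of language learning [Gol67], a learner reads the words of an unknown language and has to settle on a correct grammar. String Extension Learners were introduced for this model by Heinz [Hei10] and placed in a lattice framework by Kasprzik and Kötzing [KK10]; see also [HKK12]. Such a learner maps each word into a lattice of grammars and keeps the supremum of what it has seen. It is iterative, set-driven, consistent, conservative and strongly monotone.

Monotonicity has a price: a word from outside the target can never be withdrawn. Wu and Heinz [WH23] showed that relative frequencies separate true data from such intrusions, provided the true data occur at a rate exceeding that of the noise. For general lattices this does not settle the matter. Proposition 7 shows that the natural counting rule reaches the optimal noise threshold exactly in the join-semidistributive lattices. In subspace lattices the task includes the decoding of linear codes (cf. [HM13]).

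In this paper we determine which classes of lattices tolerate noise. The answer comes from a direction proposed in the conclusion of [KK10], the behavior of the learner on random text. Let $\tau(V)$ be the worst-case median number of *clean* random examples needed in a lattice $V$, when each grammar below the target is refuted with probability at least $1/2$ per example. Let $\mathcal K$ be a product-closed class of finite lattices containing the two-element lattice. Our main result, Theorem 12, is the following.

> Some black-box learner copes with noise throughout $\mathcal K$ in polynomially many operations if and only if $\tau(V)=O(\log h)$ for the lattices $V\in\mathcal K$ of height at most $h$.

When this holds, no new learner is needed: restarting the String Extension Learner reaches the optimal threshold. Theorem 12 also gives an equivalent condition that is purely order-theoretic. Theorem 14 treats learners that may inspect the circuits computing the lattice. It assumes exponential hardness of noisy linear equations and measures lattices by circuit size.

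The lower bounds rest on one observation. A direct power of a slowly converging lattice contains data with no short dependencies, and such data can mask the difference between true words and intrusions. The mask even allows a noisy linear system to be hidden in the encoding of a lattice that contains no projective plane.

Several ingredients are borrowed. Restarting until a subsample is clean goes back to Prange [Pra62], Fischler and Bolles [FB81], and Kearns and Li [KL93]. Its combination with logarithmic sampling bounds is familiar from random contraction [Kar93, GKP17]. Our black-box argument follows the pattern of generic group lower bounds [Sho97]. Hiding a set among the error positions of a code is a cryptographic device [JS06, BLMZ19]. To our knowledge, the optimality of restarting for all product-closed classes, and the resulting classification, are new.

Section 2 defines the model and the restarting learner, and Section 3 gives examples. Section 4 proves the characterization. Section 5 applies it to lattice laws.

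## 2 Definitions and Basic Properties

All lattices are finite, except where we speak of varieties. We write $\sqsubseteq,\sqcup,\sqcap,\bot$ for order, supremum, infimum and least element, and we let $\downarrow v=\{u\mid u\sqsubseteq v\}$. The *height* is the largest number of strict steps in a chain. Throughout, $h\ge2$ is an upper bound on the height of $V$.

The two-element lattice is $\mathbf 2=\{0,1\}$. Products are ordered componentwise, so $V^m\times\mathbf 2$ has height at most $mh+1$. We write $v^m$ for $(v,\dots,v)$. For a list $y_1,\dots,y_n$ and an index set $S$, we let $y(S)=\bigsqcup_{i\in S}y_i$. Unexplained lattice-theoretic notions are from [Bir67].

**Definition 1** ([KK10]). A *String Extension Space* (SES) is a pair $(V,f)$ with $f:\Sigma^*\to V$ computable, such that each element of $V$ is a supremum of values of $f$. The grammar $v$ has the language $L(v)=\{x\mid f(x)\sqsubseteq v\}$. The *String Extension Learner* maps $x_1,\dots,x_t$ to $\bigsqcup_i f(x_i)$.

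Our noise model is a lattice version of the frequency condition of [WH23].

**Definition 2.** A distribution $P$ on words is *$(\gamma,\eta)$-noisy for $v$* iff

- $P(\Sigma^*\setminus L(v))\le\eta$; and
- $P(L(v)\setminus L(u))\ge\gamma$ for all $u\sqsubset v$.

A learner receives $h,\gamma,\eta$ and independent words from $P$. Unless a confidence is specified, it must output $v$ with probability at least $2/3$.

Nothing is assumed about which words intrude. The condition $\eta<\gamma$ is necessary already in $\mathbf 2$: if $\eta\ge\gamma$ and $P(f(x)=1)=\gamma$, then $P$ is $(\gamma,\eta)$-noisy for both grammars.

**Definition 3.**

(i) A *black-box learner* is a randomized algorithm that holds lattice elements in opaque registers, initially containing $\bot$. An *operation* loads $f(x)$ for the next word $x$, stores the supremum of two registers, or tests two registers for equality. The output is a register. All other computation is free.

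(ii) A *presented SES of size $\sigma\ge2$* has height at most $\sigma$, and each element has exactly one binary code. It is given by the code of $\bot$ and by Boolean circuits of size at most $\sigma$ for $\sqcup$ and for $f$. The latter acts on binary words of one fixed length. Other words are mapped to $\bot$ and do not occur in the data.

A black-box learner can test $u\sqsubseteq v$ by testing $u\sqcup v=v$. Presented SESs are the finite counterpart of the polytime SESs of [KK10]. As there, efficient infima are not required.

**Definition 4.** A distribution $\mu$ on $\downarrow v$ is a *$\gamma$-source for $v$* iff $\mu\{a\mid a\not\sqsubseteq u\}\ge\gamma$ for all $u\sqsubset v$. Its *convergence time* $T(\mu)$ is the least $t$ such that $t$ independent draws have supremum $v$ with probability greater than $1/2$. We let $\tau(V)$ be the largest convergence time of a $1/2$-source in $V$.

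**Lemma 5.** *Every $\gamma$-source $\mu$ in $V$ satisfies $T(\mu)\le 2h/\gamma$ and $T(\mu)\le\lceil1/\gamma\rceil\,\tau(V)$.*

*Proof.* Let $N$ be the number of draws until the supremum is $v$. Before that time, each draw increases the supremum with probability at least $\gamma$. Hence $\mathbb E N\le h/\gamma$. Since $\Pr[N\ge T(\mu)]\ge1/2$, the first bound follows.

For the second bound, the supremum of $\lceil1/\gamma\rceil$ draws lies below a given $u\sqsubset v$ with probability at most $1/e$. Its distribution is therefore a $1/2$-source. ∎

**Theorem 6.** *Let $0\le\eta<\gamma\le1$ and $0<\delta<1$, and let $P$ be $(\gamma,\eta)$-noisy for $v$. Let $\mu$ be the distribution of $f(x)$ given $x\in L(v)$, which is a $\gamma$-source. Given any $t\ge T(\mu)$, a black-box learner finds $v$ with probability at least $1-\delta$ in $O(R(t+M))$ operations, where*
$$R=\left\lceil 2(1-\eta)^{-t}\ln\frac2\delta\right\rceil,\qquad M=\left\lceil\frac{2}{(\gamma-\eta)^2}\ln\frac{2(R+1)}{\delta}\right\rceil .$$

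*Proof.* The *restarting learner* proceeds as follows.

1. Run the String Extension Learner $R$ times, each time on $t$ fresh words. The results and $\bot$ are the candidates.
2. Read $M$ further words. Keep the candidates whose languages miss less than a fraction $(\gamma+\eta)/2$ of them.
3. Output the least candidate kept, or $\bot$ if there is no least one.

A run sees no intrusion with probability at least $(1-\eta)^t$, and it then yields $v$ with probability greater than $1/2$. So $v$ is a candidate, except with probability $\delta/2$.

The language $L(v)$ misses probability at most $\eta$. If $v\not\sqsubseteq w$, then $v\sqcap w\sqsubset v$. In this case $L(w)$ misses all of $L(v)\setminus L(v\sqcap w)$, which has probability at least $\gamma$.

By Hoeffding's inequality and a union bound, the following holds except with probability $\delta/2$. Step 2 keeps every candidate equal to $v$ and discards every candidate not above $v$. Step 3 then returns $v$, using $O(R)$ comparisons. ∎

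The theorem also applies to texts that are not random. Suppose that, for all large $i$, the empirical distribution of the first $i$ words is $(\gamma,\eta)$-noisy for $v$. At stage $i$, run the learner on this distribution with $t=\lceil1/\gamma\rceil\tau(V)$ and $\delta=2^{-i}$. By the Borel–Cantelli lemma, it almost surely identifies $v$ in the limit.

## 3 Example Lattices

A lattice is *join-semidistributive* iff $c\sqcup a=c\sqcup b$ implies $c\sqcup a=c\sqcup(a\sqcap b)$. *Meet-semidistributivity* is the dual law.

We first determine how far counting goes. The *counting rule* returns the supremum of all $a$ with $P(a\sqsubseteq f(x))>\eta$.

**Proposition 7.** *Let $f$ be onto $V$. The counting rule is correct for all $(\gamma,\eta)$-noisy distributions with $\eta<\gamma$ iff $V$ is join-semidistributive.*

*Proof.* "$\Leftarrow$": Each counted element lies below $f(x)$ for some $x\in L(v)$, so the output is below $v$. Let $u$ be a lower cover of $v$. By semidistributivity, $\downarrow v\setminus{\downarrow u}$ is closed under infima, so it has a least element. That element has frequency at least $\gamma$ and is counted. Hence the output is below no lower cover of $v$, and it equals $v$.

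"$\Rightarrow$": Suppose $c\sqcup a=c\sqcup b=v\ne c\sqcup(a\sqcap b)$. Choose a lower cover $u$ of $v$ above $c\sqcup(a\sqcap b)$, and give $u,a,b$ the probabilities $1/2,1/4,1/4$. Neither $a$ nor $b$ is below $u$, and $u$ is below no other lower cover of $v$. So this distribution is $(1/2,1/4)$-noisy for $v$. Yet every element of frequency above $1/4$ lies below $u$. ∎

**Example 8.**

(i) *Power sets.* In $\mathbf 2^r$, the uniform distribution is a $1/2$-source for the top. Here $t$ draws reach the top with probability $(1-2^{-t})^r$, so $\tau(\mathbf 2^r)>\log_2r$. Thus logarithmic growth is the best that a product-closed class containing $\mathbf 2$ can have.

(ii) *Subspaces.* Let $\mathrm{Sub}(F^d)$ be the lattice of subspaces of $F^d$, for a finite field $F$. Its height is $d$. The span of a uniformly random vector is a $1/2$-source for $F^d$, so $\tau(\mathrm{Sub}(F^d))\ge d$.

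(iii) *Feature bundles.* Let $A_r$ consist of the partial assignments to $r$ binary features, ordered by extension, together with a top element for inconsistency. Suprema are given by unification, and the height is $r+1$. The uniform distribution on the $2r$ one-feature assignments is a $1/2$-source for the top. Among $t\le\sqrt r$ draws, two conflict with probability at most $\binom t2/(2r)\le1/4$. Hence $\tau(A_r)>\sqrt r$.

## 4 Characterizing Noise Tolerance

Slow convergence makes restarting expensive. A better learner might still expose intrusions through short dependencies in the data, as decoders of sparse codes do. Direct powers remove this possibility.

Call a list *$T$-free* iff no entry lies below the supremum of fewer than $T$ other entries.

**Lemma 9.** *Let $\mu$ be a $\gamma$-source for $v\ne\bot$, let $T=T(\mu)$ and $n\ge T$, and put*
$$m=\lceil (2/\gamma)(T\ln n+3)\rceil. \tag{1}$$
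*Then $n$ independent draws $y_1,\dots,y_n$ from the product distribution $\mu^m$ form a $T$-free list in $V^m$ with probability at least $19/20$.*

*Proof.* Fix an index $i$ and a set $S$ of $T-1$ other indices, and consider one coordinate. By minimality of $T$, this coordinate of $y(S)$ differs from $v$ with probability at least $1/2$. Given that, the coordinate of $y_i$ fails to lie below it with probability at least $\gamma$. The coordinates are independent, so
$$\Pr[y_i\sqsubseteq y(S)]\le(1-\gamma/2)^m\le e^{-3}n^{-T}.$$
There are at most $n^T$ pairs $(i,S)$. Smaller sets $S$ can be enlarged to size $T-1$, since $n\ge T$. ∎

The next theorem shows that the factor $(1-\eta)^{-T}$ of Theorem 6 cannot be avoided once products are allowed.

**Theorem 10.** *Let $\mu$ be a $\gamma$-source for $v\ne\bot$ in $V$, let $T=T(\mu)$, and let $0<\eta<1$. Put $n=T+\lceil(1-\eta)^{-T}\rceil$ and define $m$ by (1). There is an SES with lattice $V^m\times\mathbf 2$ and a $((1-\eta)\gamma,\eta)$-noisy distribution on which every successful black-box learner needs more than $((1-\eta)^{-T}-2)/4$ operations.*

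*Proof.* Take $f$ onto. Let the $i$-th word have the value $(y_i,\beta_i)$, where $y_i$ is drawn from $\mu^m$ and the *flag* $\beta_i$ is independently $1$ with probability $\eta$. This distribution is $((1-\eta)\gamma,\eta)$-noisy for $(v^m,0)$.

Suppose a learner uses at most $q$ operations, where $(2q+1)(1-\eta)^T\le1/2$. It reads fewer than $n$ words, and each register holds the supremum over some index set $S\subseteq\{1,\dots,n\}$.

Fix the learner's coins and a $T$-free list $y_1,\dots,y_n$. Freeness has two consequences.

(a) If $|S|<T$, then $y(S)\ne v^m$.

(b) If $S\ne S'$ and $y(S)=y(S')$, then $|S|,|S'|\ge T$. Indeed, $|S|<T$ would give $S'\subseteq S$, hence $|S'|<T$ and $S\subseteq S'$.

Consider the *reference run*, in which equality tests are answered from the first components alone. This run does not depend on the flags. At most $2q+1$ index sets occur in its tests and its output. With probability at least $1-(2q+1)(1-\eta)^T\ge1/2$, each of these sets of size at least $T$ contains a flagged index.

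In that event the real run follows the reference run. To see this, take a test of $S$ against $S'$. The answers agree if $S=S'$ or $y(S)\ne y(S')$. Otherwise (b) shows that both registers have flag $1$, so the answers agree again.

The output is then wrong. If its index set has size less than $T$, this follows from (a), and otherwise its flag is $1$. By Lemma 9, the success probability is at most $1/20+1/2<2/3$. ∎

Call a list of length $n$ *redundant* iff all its sublists of more than $2n/3$ entries have the same supremum $w$. Equivalently, $w$ is the supremum of the list and, for each $u\sqsubset w$, at least $n/3$ entries are not below $u$.

**Lemma 11.** *Let $\mu$ be a $1/2$-source for $v\ne\bot$ in $V$, and let $T=T(\mu)$. There are $m,n=O(h^2)$ with $n\ge6h$ such that $V^m$ contains a $T$-free redundant list of length $n$ with supremum $v^m$.*

*Proof.* Let $n$ be a power of two between $c_0h^2$ and $2c_0h^2$, for a large absolute constant $c_0$. Lemma 5 gives $T\le4h$. Define $m$ by (1) and draw the list as in Lemma 9.

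Suppose that, in some coordinate, more than $2n/3$ entries have a supremum $u\sqsubset v$. Then $u$ is already the supremum of at most $h$ of these entries.

Fix a coordinate and a set of at most $h$ indices. Condition on those entries, and suppose their supremum is $u\sqsubset v$. At least $5n/6$ entries remain, and each independently fails to lie below $u$ with probability at least $1/2$. By Hoeffding's inequality, fewer than $n/3$ do so with probability at most $e^{-n/72}$.

The list is thus redundant with supremum $v^m$, except with probability $m(n+1)^he^{-n/72}$. This is below $1/2$ for large $c_0$, and Lemma 9 completes the proof. ∎

We now come to the main theorem.

**Theorem 12.** *Let $\mathcal K$ be a class of finite lattices that contains $\mathbf 2$ and is closed under isomorphism and finite direct products. The following are equivalent, with constants and polynomials depending only on $\mathcal K$.*

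(i) *Every $V\in\mathcal K$ of height at most $h$ has $\tau(V)=O(\log h)$.*

(ii) *In every such $V$, the supremum of any redundant list is the supremum of $O(\log h)$ of its entries.*

(iii) *For all $\eta<\gamma$, the restarting learner learns every SES with lattice in $\mathcal K$ from $(\gamma,\eta)$-noisy data, with confidence $1-\delta$, in a number of operations polynomial in $h$, $1/(\gamma-\eta)$ and $\log(1/\delta)$.*

(iv) *Some black-box learner learns every SES with lattice in $\mathcal K$ from $(1/4,1/16)$-noisy data in a number of operations polynomial in $h$.*

*Proof.* (i) ⇒ (iii): Let $\tau(V)\le c\log h$. By Lemma 5 we may apply Theorem 6 with $t=\lceil1/\gamma\rceil\lceil c\log h\rceil$.

If $v\ne\bot$, intrusions have probability at most $\min(\eta,1-\gamma)\le1/2$. If $v=\bot$, the target is a candidate anyway. In the definition of $R$ we may therefore replace $\eta$ by $\eta_0=\min(\eta,1/2)$. Then
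$$(1-\eta_0)^{-t}\le4^{\eta_0t}\le16^{\lceil c\log h\rceil},$$
which is polynomial in $h$.

(iii) ⇒ (iv) is immediate.

(iv) ⇒ (i): Let $V\in\mathcal K$ be nontrivial, and take a $1/2$-source with $T=\tau(V)\le4h$. Apply Theorem 10 with $\eta=1/16$. Here $m=O(h^2)$, so $V^m\times\mathbf 2\in\mathcal K$ has height $O(h^3)$. The distribution is $(1/4,1/16)$-noisy. Hence $(16/15)^T$ is bounded by a polynomial in $h$.

(i) ⇒ (ii): A random entry of a redundant list is a $1/3$-source for its supremum. By Lemma 5, some choice of at most $3\tau(V)$ entries attains that supremum.

(ii) ⇒ (i): Lemma 11 gives a $\tau(V)$-free redundant list in $V^m\in\mathcal K$. Fewer than $\tau(V)$ entries cannot attain its supremum. Hence $\tau(V)=O(\log(mh))=O(\log h)$. ∎

### Learners That See the Presentation

For unrestricted algorithms we need a hardness assumption. Let $p$ be the least prime above $2^{k^2}$, and let $s\in\mathbb F_p^k$ be uniformly random. A *noisy equation* is a pair $(a,b)$ with $a\in\mathbb F_p^k$ uniformly random. With probability $31/32$ we have $b=\langle a,s\rangle$. Otherwise the equation is *corrupted*, and $b$ is uniformly random.

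**Assumption 13.** There is $c>0$ such that, for all large $k$, no Boolean circuit of size at most $2^{ck}$ computes $s$ from independent noisy equations with probability at least $1/2$.

This is an exponential form of the assumption that random linear codes over large fields are hard to decode; see [IPS09] for related assumptions.

**Theorem 14.** *Let $\mathcal K$ be as in Theorem 12. Under Assumption 13, the following are equivalent.*

(i) *Every $V\in\mathcal K$ that is the lattice of a presented SES of size $\sigma$ has $\tau(V)=O(\log\sigma)$.*

(ii) *For all $\eta<\gamma$, the restarting learner learns every presented SES with lattice in $\mathcal K$ from $(\gamma,\eta)$-noisy data, with confidence $1-\delta$, in time polynomial in $\sigma$, $1/(\gamma-\eta)$ and $\log(1/\delta)$.*

(iii) *Some randomized algorithm, given the presentation, learns every such SES from $(1/4,1/16)$-noisy data in time polynomial in $\sigma$.*

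*Only (iii) ⇒ (i) uses the assumption.*

*Proof.* The implications (i) ⇒ (ii) ⇒ (iii) follow as in Theorem 12.

Suppose (iii) holds and (i) fails. For arbitrarily large $K$, there is then a presented SES $(V,f)$ of some size $\sigma$, with $V\in\mathcal K$, and a $1/2$-source $\mu$ for some $v$, such that
$$k:=T(\mu)-1\ge K\log_2\sigma.$$
We have $K\le k<4\sigma$. Take $m$, $n$ and $y_1,\dots,y_n\in V^m$ from Lemma 11 with $h=\sigma$. For large $K$ we have $n\le2^{k/2}$. We show how to recover $s$ from $n$ noisy equations $(a_i,b_i)$.

*The equations.* Let $C$ be the set of uncorrupted indices. We may assume that

- $|C|\ge15n/16$;
- any $k$ of the $a_i$ are linearly independent; and
- any $k+1$ equations that include a corrupted one are inconsistent.

The failure probabilities are at most $e^{-n/512}$, $kn^k/p$ and, given the second property, $n^{k+1}/p$. All three tend to $0$ as $K$ grows.

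Consequently, a set $S$ of more than $k$ equations is consistent iff $S\subseteq C$. Moreover, $s$ is the only vector satisfying more than $k$ equations, and it satisfies exactly those in $C$.

*The lattice and its codes.* Let $W=V^m\times\mathbf 2\in\mathcal K$. Put $z_i=(y_i,0)$ for $i\in C$, and $z_i=(y_i,1)$ otherwise. For $w\in W$, let $I(w)=\{i\mid z_i\sqsubseteq w\}$.

Call $w$ *public* iff $w=z(I(w))$, that is, iff $w=z(S)$ for some $S$. A public $w$ is coded by the set $I(w)$. Any other $w=(y,\beta)$ is coded by the triple $(s,y,\beta)$. With tags and padding, each element has exactly one code, and distinct elements have distinct codes.

Given $s$, we can compute $C$. We can then translate between elements and codes in polynomial time.

The key point is that the code of $z(S)$ can be computed from $S$ *without* being given $s$.

- If $|S|\le k$, freeness gives $I(z(S))=S$.
- If $|S|>k$ and the equations in $S$ are inconsistent, then $z(S)$ has flag $1$. So $I(z(S))=\{i\mid y_i\sqsubseteq y(S)\}$.
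- If $|S|>k$ and they are consistent, Gaussian elimination yields $s$, and hence the code.

*The presentation.* The supremum of public elements with codes $S$ and $S'$ is $z(S\cup S')$, whose code is computed as above. If either argument is not public, its code supplies $s$. We then decode both arguments, take the supremum and encode it.

The map $g$ from words to $W$ is defined as follows.

- A word naming an index $i$ is mapped to $z_i$.
- A word $(s',x_1,\dots,x_m,\beta)$, where $s'$ satisfies more than $k$ equations, is mapped to $((f(x_1),\dots,f(x_m)),\beta)$. Each $x_j$ may also be a blank, read as $\bot$. Since necessarily $s'=s$, the code can be computed.
- All other words are mapped to $\bot$, whose code is $\emptyset$.

The values of $g$ generate $W$. Thus $(W,g)$ is a presented SES of size polynomial in $\sigma$. Its circuits can be built in polynomial time from the equations, the presentation of $V$ and the $y_i$.

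*The reduction.* Feed the learner words naming uniformly random indices. At most $n/16$ of the $z_i$ are not below $(v^m,0)$. For each $u\sqsubset v^m$, at least $n/3-n/16\ge n/4$ indices $i\in C$ have $y_i\not\sqsubseteq u$. So the data are $(1/4,1/16)$-noisy for $(v^m,0)$.

By redundancy, $(v^m,0)=z(C)$, and the code of this element is $C$. From the learner's output we therefore obtain $s$, with probability at least $1/2$ for large $K$.

Hard-wire $p$, the presentation of $V$, the $y_i$ and the best coins, and cut the learner off at its time bound. This gives a circuit of size at most $\sigma^{e}\le2^{ek/K}$, where $e$ does not depend on $K$. For large $K$ this contradicts Assumption 13. ∎

## 5 Noise Tolerance from Lattice Laws

It remains to estimate $\tau$, which no longer involves noise.

**Lemma 15.** *Let $\varphi_1,\dots,\varphi_r$, with $r\le h$, be maps from $\downarrow v$ to lattices of height at most $d$ that preserve binary suprema. Suppose that $v$ is the only $y\sqsubseteq v$ with $\varphi_j(y)=\varphi_j(v)$ for all $j$. Then every $1/2$-source for $v$ has convergence time at most $4d+\lceil16\ln4h\rceil$.*

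*Proof.* Let $y$ be the supremum of the draws so far, and suppose $\varphi_j(y)\ne\varphi_j(v)$. The set $\{a\sqsubseteq v\mid\varphi_j(a)\sqsubseteq\varphi_j(y)\}$ contains $y$, is closed under suprema and omits $v$. So it has a greatest element $u\sqsubset v$. With probability at least $1/2$ the next draw is not below $u$, and then $\varphi_j(y)$ increases strictly.

At most $d$ increases are needed to reach $\varphi_j(v)$. After $t\ge4d$ draws, this value has been reached except with probability
$$\Pr[\mathrm{Bin}(t,1/2)<d]\le e^{-t/16}.$$
For the stated $t$, the sum over all $j$ is at most $1/4$. ∎

**Theorem 16.** *We have $\tau(V)\le4d+\lceil16\ln4h\rceil$ in each of the following cases.*

(i) *Every nontrivial interval of $V$ has a nontrivial homomorphic image of height at most $d$.*

(ii) *$V$ is modular, $d\ge3$, and no interval of $V$ is isomorphic to $\mathrm{Sub}(F^e)$ with $F$ a finite field and $e>d$.*

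*Proof.* We verify the hypothesis of Lemma 15 for each $v\ne\bot$.

(i) Let $u_1=\bot$. While $u_j\ne v$, choose a homomorphism $\psi_j$ from $[u_j,v]$ onto a nontrivial lattice of height at most $d$. Let $u_{j+1}$ be the least element with the same image as $v$. Then $u_j\sqsubset u_{j+1}$, so the process stops after at most $h$ steps.

Put $\varphi_j(y)=\psi_j(u_j\sqcup y)$. If $u_j\sqsubseteq y$ and $\varphi_j(y)=\varphi_j(v)$, then $u_{j+1}\sqsubseteq y$. By induction, agreement for all $j$ gives $y=v$.

(ii) We use the following classical facts [Bir67]. A finite modular lattice whose least element is an infimum of coatoms is complemented. A finite complemented modular lattice is a direct product of irreducible projective geometries. Each such factor of height $e\ge4$ is $\mathrm{Sub}(F^e)$ for a finite field $F$.

Let $v_*$ be the infimum of the lower covers of $v$. By these facts, $[v_*,v]$ is a product of at most $h$ projective geometries. Each is isomorphic to an interval of $V$, and so has height at most $d$.

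Let $\varphi_j(y)$ be the $j$-th component of $y\sqcup v_*$. Agreement with $v$ for all $j$ means $y\sqcup v_*=v$. Then $y$ is below no lower cover of $v$, so $y=v$. ∎

The condition in (i) with $d=1$ is the splitting into an ideal and a filter that underlies the interval dismantlable lattices of [AHLN18].

**Corollary 17.** *The conditions of Theorem 12 hold for the finite meet-semidistributive lattices, for the finite join-semidistributive lattices, and for the finite members of any variety generated by a nontrivial finite lattice.*

*Proof.* Let $a$ be an atom of a meet-semidistributive interval. The elements of the interval that are not above $a$ are closed under suprema. So the indicator of $a\sqsubseteq x$ is a homomorphism onto $\mathbf 2$, and Theorem 16(i) applies with $d=1$. The join-semidistributive case is dual.

Every nontrivial finite lattice has a simple homomorphic image. By Jónsson's lemma [Jón67], a simple lattice in the variety generated by a finite lattice $G$ is a homomorphic image of a sublattice of $G$. So Theorem 16(i) applies with $d$ equal to the height of $G$. ∎

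For modular varieties we obtain a complete classification.

**Theorem 18.** *Let $\mathcal K$ be the class of finite members of a nontrivial variety of modular lattices. Exactly one of the following holds.*

(i) *For some $d$, no $\mathrm{Sub}(F^d)$ belongs to $\mathcal K$. Then the restarting learner is polynomial for all $\eta<\gamma$, as in Theorem 12(iii).*

(ii) *For every $d$, some $\mathrm{Sub}(F^d)$ belongs to $\mathcal K$. Then black-box learners need $2^{\Omega(h^{1/3})}$ operations in the worst case on $(1/4,1/16)$-noisy data.*

*If (ii) holds with one fixed field $F$, then Assumption 13 also excludes polynomial-time learning of the presented SESs with lattice in $\mathcal K$.*

*Proof.* The class $\mathcal K$ is closed under taking intervals. In case (i) it therefore contains no $\mathrm{Sub}(F^e)$ with $e\ge d$, and Theorems 16(ii) and 12 apply.

In case (ii), Example 8(ii) and Lemma 5 give a $1/2$-source with $d\le T\le4d$. Theorem 10 then gives a lower bound of $2^{\Omega(d)}$ at height $O(d^3)$.

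For fixed $F$, reduced row echelon forms give a presentation of $\mathrm{Sub}(F^d)$ of size polynomial in $d$. So Theorem 14(i) fails. ∎

Without modularity, projective geometries are not the only obstruction.

**Proposition 19.** *Consider the variety defined by Huhn's law* [Huh72]
$$x\sqcap(y_0\sqcup y_1\sqcup y_2)=\bigsqcup_{i<j}x\sqcap(y_i\sqcup y_j).$$
*It contains no $\mathrm{Sub}(F^3)$, yet its finite members fail both Theorem 12(i) and Theorem 14(i).*

*Proof.* The law fails in $\mathrm{Sub}(F^3)$: let the $y_i$ be the coordinate axes and $x$ the diagonal.

The law holds in $A_r$. If the $y_i$ have the top as supremum, then so do two of them, and both sides equal $x$. Otherwise their supremum $z$ is a partial assignment. We may then replace $x$ by $x\sqcap z$ and compute in the Boolean lattice $\downarrow z$.

Finally, $A_r$ has a presentation of size $O(r)$, and $\tau(A_r)>\sqrt r$ by Example 8(iii). ∎

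## 6 Conclusion and Outlook

For product-closed classes of finite lattices containing $\mathbf 2$, black-box tolerance of noise is equivalent to logarithmic convergence on clean random text. Whenever any black-box learner succeeds efficiently, the String Extension Learner with restarts succeeds up to the optimal threshold. Under Assumption 13, the same holds for arbitrary algorithms on presented SESs.

The lower bounds concern whole classes, and a particular slowly converging SES may still be easy. They also depend on infima not being supplied. It would be interesting to know which further classes become tractable when infima are available.

Two questions about lattices remain open here. Must $\tau$, in every variety, be either $O(\log h)$ or infinitely often at least a fixed power of $h$? And does excluding the diamond $M_3$ as a sublattice already force $\tau=O(\log h)$?
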